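# Longest paths between moving vertices in meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many edges of a longest path in an $m\times n$ mesh, $m\ge n\ge4$, must change when one of its end vertices $s,t$ moves to a neighbor. The worst-case answer is $\Theta(\sqrt n)$, provided that two vertices may be given up when $mn$ is even, $s$ is black and $t$ is white. Without this proviso, even-sized meshes need at least $m-1$ changes. The upper bound is attained by a constant-time parallel algorithm without communication, and the lower bound holds even if all moves are known in advance. We then allow the path to miss a few vertices, and show that $\Theta(\log\log n)$ missed vertices are necessary and sufficient for a polylogarithmic number of changes per move.

*Keywords:* grid graph, longest path, meshes, parallel and online algorithms, recourse.

*MSC:* 05C38; 05C45; 05C85; 68W27.

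## 1. Introduction

The longest path problem asks for a simple path with as many vertices as possible. It contains the Hamiltonian path problem, which Itai *et al.* [3] proved NP-complete even in grid graphs.

Rectangular grid graphs, or meshes, are easier. Itai *et al.* [3] determined which pairs of vertices of a mesh are joined by a Hamiltonian path, and Chen *et al.* [2] constructed such paths in parallel. Keshavarz-Kohjerdi *et al.* [6] found a longest path between any two vertices $s$ and $t$ in linear time. Keshavarz-Kohjerdi and Bagheri [5] then gave a constant-time parallel algorithm, in which each processor computes its successor from its own coordinates, the size of the mesh, $s$ and $t$.

Such an algorithm can be rerun whenever $s$ or $t$ moves, so it is natural to ask how many edges must then be switched. The cutting lines used in [5] cross the whole mesh and travel with $s$ and $t$. One may hope for a more stable choice of paths.

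The closest work that we know concerns reconfiguration. Nishat *et al.* [8] connected Hamiltonian paths of a restricted shape by local operations. Kazazi [4] showed that any two Hamiltonian paths of an $m\times n$ mesh, $m\ge n$, are connected by $O(m^2n)$ operations of constant size. There the algorithm decides how the end vertices move, whereas here their motion is the input. Varma and Yoshida [10] and Kumabe and Yoshida [7] studied the stability of graph algorithms under changes of edges and weights. We have found no earlier bounds for longest paths with moving end vertices.

In this paper, we prove the following for $m\ge n\ge4$.

1. Longest paths can be chosen in constant parallel time so that every move changes $O(\sqrt n)$ edges (Theorem 4.1). In even-sized meshes, two vertices may be lost in one of the four color cases, and this is unavoidable (Theorem 6.1).
2. This is optimal even offline. If moves cost at most $K$ changes each and $A$ on average, then $(K+1)(A+1)\ge 2(n-1)$. The whole trade-off is attained up to constants (Theorems 5.1 and 6.2).
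3. If the path may miss $p\ge2$ vertices, the optimal worst-case number of changes lies between
$$\frac{n^{5^{-p-1}}}{23(p+2)^2}-1\qquad\text{and}\qquad O\!\left(n^{(2/3)^{\lfloor p/2\rfloor-1}}+\log n\right)$$
(Theorems 5.2 and 6.4). Thus the threshold for polylogarithmic cost is $p=\Theta(\log\log n)$.

Section 2 contains definitions and known results. Section 3 gives a sequential construction on which all our algorithms rest. The parallel and online algorithms are in Sections 4 and 5, and the lower bounds are in Section 6. Section 7 lists open problems.

## 2. Preliminary results

The mesh $R=R(m,n)$ has the vertices $(x,y)$ with $1\le x\le m$ and $1\le y\le n$, with $(1,1)$ at the upper left. Vertices at distance one are adjacent. We assume $m\ge n\ge 4$, and all distances are graph distances. A vertex is *white* if $x+y$ is even and *black* otherwise. We put $\chi(v)=1$ for white and $\chi(v)=-1$ for black vertices. A rectangle is *even-sized* or *odd-sized* according to its number of vertices.

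**Lemma 2.1** [2]. *An even-sized rectangle with both sides greater than one has a Hamiltonian cycle. The cycle can be chosen to contain all edges of any one prescribed side.*

**Theorem 2.1** [3, 6]. *Let $u\ne v$ be vertices of a rectangle with both sides at least four. If it is even-sized, a longest $u$–$v$ path misses no vertex when $u$ and $v$ have different colors, and one vertex otherwise. If it is odd-sized, such a path misses one vertex for each of $u,v$ whose color differs from that of the corners.*

A *position* is an ordered pair $(s,t)$ of distinct vertices, called *terminals*. It is *reversed* if $R$ is even-sized, $s$ is black and $t$ is white. Every pair of vertices can be ordered so that it is not reversed.

In an odd-sized mesh, let $\nu(s,t)$ be the number of black terminals. In an even-sized mesh, let $\nu(s,t)$ count one if $s$ is black and one if $t$ is white. A longest path misses exactly $\nu(s,t)$ vertices unless the position is reversed, in which case $\nu(s,t)=2$.

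A *move* leads from one position to another by replacing a terminal with a neighbor. An algorithm outputs an $s$–$t$ path initially and after each move. The *cost* of a move is the number $|P\triangle P'|$ of undirected edges that lie in exactly one of the old and new paths. The algorithm has *amortized cost* $A$ if any $T$ moves cost at most $AT$ plus a term independent of $T$. It is

- *exact* if its path always misses at most $\nu(s,t)$ vertices;
- *memoryless* if its path depends only on the current position;
- *online* if its path does not depend on future moves.

A *switch* of a subgraph $F$ is a unit square with two opposite sides in $F$ and the other two outside $F$. To *apply* it is to exchange the two pairs. If it joins a cycle component to another path or cycle, applying it merges the two and preserves the ends. This is the merging operation of [2, 3, 5]. We also use the following evident fact.

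$(*)$ *If $F$ is a subgraph of a rectangle and a vertex on one side has degree two in $F$, then one of its edges in $F$ runs along that side.*

A *flow* assigns integers $f(u,v)=-f(v,u)$ to adjacent pairs. We write $\operatorname{div}f(u)=\sum_v f(u,v)$, and $\|f\|$ is the sum of $|f|$ over the edges. A walk is identified with the unit flow along it. All constants in $O(\cdot)$ are absolute.

## 3. The sequential algorithm

In this section, we turn a coarse sketch into a long path, so that a small change of the sketch causes a small change of the path.

Let $C$ be an absolute constant bounding the multiplicities that arise in Sections 4 and 5. Choose a constant $\Delta$ large in terms of $C$, then a constant $\lambda$ large in terms of $\Delta$, and put $\Lambda=8\lambda$. We assume $n\ge\Lambda$ until Lemma 3.4.

Cut $R$ after every $\Lambda$-th row and column, letting the last piece in each direction absorb the remainder. The pieces are called *districts*. They form an $M\times N$ grid graph $H$, where $N=\lfloor n/\Lambda\rfloor\le M$. The lower right district is the *root*. No other district can be odd-sized.

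Put $\sigma(s)=1$. Put $\sigma(t)=1$ if $R$ is odd-sized and $\sigma(t)=-1$ otherwise. For a set $X$ of vertices, let
$$b(X)=\sum_{u\in X\cap\{s,t\}}\sigma(u)-2\sum_{v\in X}\chi(v).$$

**Definition 3.1.** A *wiring* for $(s,t)$ is a multiset $\mu$ of arcs of $H$, with multiplicities at most $C$, such that:

1. the arcs, the root and the districts of the terminals form a connected graph, ignoring directions;
2. every district $D$ satisfies $\mathrm{out}(D)-\mathrm{in}(D)=b(D)+2\eta(D)$ for an integer $\eta(D)$.

The *defect* of $\mu$ is $\sum_D|\eta(D)|$.

A *route* of a terminal is a walk in $H$ from the root to its district. Take a route for each terminal, and reverse it if the terminal has $\sigma=1$. If the multiplicities are at most $C$, the result is a wiring of defect zero.

**Definition 3.2.** Around each terminal take the $3\times3$ array of districts centered at its district, truncated at the boundary of $R$. If the two arrays are disjoint, each is a *zone*. Otherwise their bounding rectangle is one zone. Every remaining district is a zone by itself.

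Consider a zone containing neither a terminal nor the root. It is *idle* if no arc meets it. Otherwise it is *straight* if its arcs cross only two opposite sides, and as many enter through each of these sides as leave through the other. All zones that are neither idle nor straight are *junctions*.

Cut each district into *blocks* after every eighth row and column, again absorbing the remainder. At the common side of two districts, the block rows (or columns) numbered $10\Delta,20\Delta,\dots,20C\Delta$ are *lanes*. The first $C$ lanes are assigned, in order, to the copies of the rightward (or downward) arc. The others are assigned in the same way to the opposite arc.

Each copy of an arc between different zones is represented by a mesh edge in the fourth or fifth line of its lane, whichever leads from a black vertex to a white one. The ends of these edges are *ports*. A block is *marked* if it contains a port or a terminal, or is odd-sized.

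**Lemma 3.1.** *The cuts inside each zone can be adjusted so that:*

1. *all blocks have sides at least seven, and no port is a corner of a block;*
2. *a block containing a terminal is even-sized if $R$ is even-sized, and is odd-sized with white corners otherwise;*
3. *a block containing a port is even-sized and contains no terminal and no other port;*
4. *the marked blocks of the zone are at mutual distance at least $\Delta$ in its grid of blocks, and their number is bounded in terms of $C$.*

*Zones without terminals need no adjustment.*

**Proof.** We treat columns, and rows are treated in the same way. Call a block column *key* if it contains a terminal or is the last block column of $R$. While two key columns are within distance $3\Delta$, merge them and all columns between them. At most $6\Delta$ columns disappear.

If $R$ is even-sized, every block is even-sized and we stop. Otherwise, for each column of even width containing a terminal, move the next $\Delta$ cuts one vertex to the right. There is room, since the zone extends either to the last column of $R$ or a full district beyond the terminal. The terminal's column now begins and ends at odd coordinates. The $\Delta$-th column after it has width seven, and the other widths are unchanged. This gives (1) and (2).

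Call a column *special* if it contains a terminal or has odd width. There are at most five special columns, at mutual distance at least $\Delta$. Each is at distance at least $\lambda-\Delta-1$ from any vertical side of the zone that is interior to $R$. A block that contains a terminal or is odd-sized lies in a special column and a special row.

There are at most $40C$ ports, all on interior sides. Their lanes remain at least $3\Delta$ from one another and from the corners of the zone. This gives (3) and (4). ∎

We join the marked blocks by the next lemma.

**Lemma 3.2.** *Let $G$ be a rectangular grid graph. Let $d:V(G)\to\{0,\pm1,\pm2\}$ have sum zero, and let its positive values sum to $q$. Let $W$ be a set of at most two vertices with $d=0$, and put $r=q+2$. Suppose that both sides of $G$ exceed $2r$, and that each vertex with $d\neq0$ is at distance more than $2r$ from all other such vertices and from $W$.*

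*Then $G-W$ has $q$ paths from positive to negative vertices such that each $v$ is an end of $|d(v)|$ of them, and no inner vertex of a path lies on another path.*

**Proof.** Give capacity $|d(v)|$ to the vertices with $d(v)\ne0$, capacity zero to $W$, and capacity one to the other vertices. An integral flow of value $q$ from the positive to the negative vertices gives the required paths. If there is none, there is a separating set $S\supseteq W$ of capacity less than $q$. In particular $|S|<r$.

The rows and columns that avoid $S$ lie in one component $G_0$ of $G-S$. It cannot contain vertices of both signs, so by symmetry assume that it contains no positive vertex.

From each positive vertex $v$, draw one horizontal and one vertical segment of length $r$. Each meets a column or row that avoids $S$, and so meets $G_0$. Hence either $v\in S$, or both segments contain a vertex of $S$. Segments from different vertices are disjoint and avoid $W$. So $S$ has capacity at least $q$, a contradiction. ∎

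**Lemma 3.3.** *Each non-idle zone $Z$ contains a system $F_Z$ of disjoint paths whose ends are exactly its ports and terminals, and a set $S_Z$ of edge-disjoint switches of $F_Z$ that connects these paths. They can be chosen so that:*

1. *no edge of $F_Z$ along the boundary of $Z$ belongs to a switch of $S_Z$;*
2. *in a straight zone, each path joins the two ports of a lane;*
3. *the number of vertices missed in all these zones is at most $\nu(s,t)$ plus the defect of $\mu$.*

**Proof.** We first choose directed paths in the grid of blocks. In a straight zone, take the lanes that have ports.

In a junction, let $\eta(Z)$ be the sum of $\eta$ over its districts. Its absolute value is bounded in terms of $C$. Mark $|\eta(Z)|$ further blocks, called *defect blocks*, keeping all marked blocks at distance at least $\Delta$. Put $\eta(B)=\operatorname{sgn}\eta(Z)$ for these blocks and $\eta(B)=0$ for the others.

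Let $d(B)$ be $b(B)+2\eta(B)$, increased by one if an arc enters $Z$ at $B$ and decreased by one if an arc leaves there. By Definition 3.1, $d$ has sum zero. By Lemma 3.1, it is $\pm1$ or $\pm2$ on every marked block, except that it is zero on a block containing both terminals. If there is such a block, let $W$ consist of it and one neighbor. Otherwise let $W=\emptyset$. Now apply Lemma 3.2.

For each step $B\to B'$ of a chosen path, take a mesh edge from a black vertex of $B$ to a white vertex of $B'$, and call it a *link*. We take it among the third to sixth lines of the common side. There are two candidates, so we can avoid the terminals.

Each block now has zero or two *ends*, namely its terminals, ports and ends of links. Two ends are distinct, because ports and links lie on different sides and avoid corners. A block without ends is even-sized and gets a Hamiltonian cycle. In every other block, take a longest path between the ends. Theorem 2.1 gives the following counts.

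| Block | Ends | Missed vertices |
|---|---|---|
| unmarked, or with a port | one white and one black | $0$ |
| odd-sized, no terminal | both of the corner color | $0$ |
| defect block | both of one color | $1$ |
| $s$ only, $R$ even-sized | $s$ and a black vertex | $1$ if $s$ is black, else $0$ |
| $t$ only, $R$ even-sized | $t$ and a white vertex | $1$ if $t$ is white, else $0$ |
| one terminal, $R$ odd-sized | the terminal and a white vertex | $1$ if the terminal is black, else $0$ |
| both terminals | $s$ and $t$ | at most $\nu(s,t)$ |

This proves (3).

Call a block *regular* if it contains no terminal and is not a defect block. Its corners have degree two inside it. Hence two adjacent regular blocks have a switch in the first two lines of their common side. The other blocks are far apart, so the regular blocks form a connected graph.

An irregular block is linked to a regular one, unless it contains both terminals. In that case, choose the cycle of its neighbor in $W$ to contain the whole facing side. By $(*)$, there is a switch between the two blocks.

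We have chosen at most one switch at each common side. These switches are edge-disjoint, connect all components in $Z$, and satisfy (1). At least one component is a path, because the wiring is connected. As long as some component is a cycle, apply a switch joining it to another component. Let $F_Z$ be the result and $S_Z$ the unused switches. ∎

The *parent* of an idle district is its right neighbor, or its lower neighbor if it is in the last column. Give each idle district a Hamiltonian cycle containing the side that faces its parent. The common side has no ports. Hence the parent has an inner vertex of degree two on that side, and $(*)$ gives a switch between the two districts. We call it an *attachment*. The attachments are edge-disjoint from one another and from all sets $S_Z$.

All choices in a zone are made by a fixed rule from its *local data*. These are its dimensions, its sides on the boundary of $R$, the places of its terminals, and the arcs crossing its boundary. An attachment is chosen from the local data of its two zones.

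**Algorithm 3.1** (the path $P(s,t,\mu)$).

- **Step 1.** Form the zones, ports and blocks.
- **Step 2.** Construct the systems $F_Z$, and add the edges between corresponding ports.
- **Step 3.** Add the cycles of the idle districts and apply all attachments. Call the result $F$.
- **Step 4.** Scan the switches of the junctions in lexicographic order. Apply each one that joins two different components.

**Theorem 3.1.** *$P(s,t,\mu)$ is an $s$–$t$ path that misses at most $\nu(s,t)$ plus the defect of $\mu$ vertices. For any two positions and wirings,*
$$|P(s,t,\mu)\triangle P(s',t',\mu')|=O(1+|\mu\triangle\mu'|),$$
*where arcs are counted with multiplicity.*

**Proof.** Following parents from an idle district leads to a non-idle zone, so Step 3 absorbs all idle cycles. Every vertex of $F$ other than $s$ and $t$ has degree two. Thus $F$ consists of an $s$–$t$ path and cycles.

A path in a straight zone continues in both directions to a junction, so every component meets a junction. The switches of a junction connect all its paths, and the wiring connects all junctions. Therefore Step 4 leaves one component. The number of missed vertices is given by Lemma 3.3.

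For the second claim, note that only $O(1+|\mu\triangle\mu'|)$ zones differ between the two inputs, and each has $O(1)$ vertices. So $F$ and the list of switches change in that many elements.

Add to $F$ one auxiliary edge for each listed switch, joining its two sides in $F$. Order the mesh edges first and the auxiliary edges afterwards, both lexicographically. Step 4 is then Kruskal's algorithm: it applies exactly the switches whose auxiliary edges lie in the minimum spanning forest. Inserting or deleting one edge changes at most two edges of this forest, and each switch affects four mesh edges. The claim follows. ∎

It remains to treat thin meshes.

**Lemma 3.4.** *For $4\le n<\Lambda$, there is an exact memoryless algorithm of worst-case cost $O(1)$.*

**Proof.** Cut $R$ into slabs of full height after every eighth column, the last slab absorbing the remainder. If $R$ is odd-sized, move every cut lying to the right of $t$ one column to the right. Then all slabs are even-sized, except that in an odd-sized mesh the slab of $t$ is odd-sized with white corners. If $s$ and $t$ lie in adjacent slabs, merge these.

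Join consecutive slabs, from that of $s$ to that of $t$, by black-to-white edges avoiding the terminals. There are at least two candidates for each edge, and at most one is excluded. Fill these slabs by Theorem 2.1. As in Lemma 3.3, at most $\nu(s,t)$ vertices are missed.

Attach the remaining slabs successively by Lemma 2.1 and $(*)$. This is possible because terminals and missed vertices number at most three in an even-sized slab, and at most four in an odd-sized one, where $n\ge5$. If all choices follow fixed local rules, a move affects $O(1)$ slabs. ∎

## 4. The parallel algorithm

We use the model of [5]. There is one processor for each vertex, and it knows its coordinates, $m$, $n$, $s$ and $t$. Integer arithmetic, including division, takes constant time. Each processor also stores $k=\lceil\sqrt N\rceil$, which depends only on $n$.

From now on, districts have coordinates $0\le x<M$ and $0\le y<N$, with the root at $(0,0)$. The obvious route $(0,0)\to(x,0)\to(x,y)$ changes in about $2y$ arcs when $x$ changes. Instead, we keep the long vertical part on columns divisible by $k$, and transfer it from one such column to the next in $k$ portions.

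**Theorem 4.1.** *There is an exact memoryless algorithm of worst-case cost $O(\sqrt n)$ in which every processor finds its successor on the path, or finds that it has none, in constant time and without communication.*

**Proof.** Let $n\ge\Lambda$. For a terminal in district $(x,y)$, put
$$x^+=k\lfloor x/k\rfloor,\qquad x^-=\max(x^+-k,0),\qquad h=\min\bigl(y,\;k(x-x^+)\bigr),$$
and use the route
$$(0,0)\to(x^+,0)\to(x^+,h)\to(x^-,h)\to(x^-,y)\to(x,y).$$
The two routes give a wiring of defect zero and multiplicity at most four.

If $y$ changes by one, or $x$ changes by one while $x^+$ stays fixed, then $h$ changes by at most $k$. The last two horizontal segments have length at most $2k$, so $O(k)$ arcs change.

Now let $x+1$ be divisible by $k$. At $x$ we have $h\ge y-k$, since $y<k^2$. At $x+1$ we have $h=0$, and the new $x^-$ is the old $x^+$. Both routes therefore differ in $O(k)$ arcs from $(0,0)\to(x^+,0)\to(x^+,y)$, taken with the old $x^+$. Theorem 3.1 gives exactness and the cost bound.

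The wiring consists of ten segments. Every junction contains a terminal, an end of a segment, or a crossing of two perpendicular segments. So there are $O(1)$ junctions, each of constant size, and their ports are joined along straight lanes.

Each processor constructs all junctions and performs Step 4 on this structure of constant size. It thereby learns the direction in which every piece is traversed. Attachments only replace single edges by detours, so processors in non-idle zones can now read off their successors.

A processor in an idle district finds the first non-idle zone on its chain of parents by comparing coordinates with the ten segments and the terminal zones. The two edges removed by an attachment have opposite directions. Hence all cycles on this chain are traversed in the same rotational sense, which is fixed by the attachment edge in that zone. This determines the successor.

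For $n<\Lambda$, the same argument applies to the slabs of Lemma 3.4. ∎

## 5. The online algorithms

By Lemma 3.4, we may assume $n\ge\Lambda$ in this section. We first use memory to lower the amortized cost.

**Theorem 5.1.** *For every integer $k$ with $\sqrt n\le k\le n$, there is an exact online algorithm of worst-case cost $O(k)$ and amortized cost $O(n/k)$.*

**Proof.** Divide time into phases of $k$ moves. Let $u$ and $v$ be the districts of a terminal at the start of the previous and the current phase, with $u=v$ in the first phase. Its route is
$$(0,0)\to(u_x,0)\to(u_x,h)\to(v_x,h)\to v,$$
followed by its walk during the current phase, with loops erased as they arise. The height $h$ starts at $u_y$, and each move replaces it by $\max(h-k,0)$. Since $k^2\ge N$, it reaches zero within the phase.

Multiplicities are bounded. Lowering $h$, erasing a loop and starting a new phase each change $O(k)$ arcs. In one phase, $h$ is lowered at most $\lceil N/k\rceil$ times, and the erased loops have total length at most $k$. So a phase changes $O(n)$ arcs, and Theorem 3.1 applies. ∎

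Next we allow a few missed vertices. If a terminal simply drags its route behind it, loops pile up in the wiring. A loop that occurs twice can be removed arc by arc, at the price of defect two while the work lasts. We organize the loops by a hierarchy of lazily updated anchors, an idea used by Awerbuch and Peleg [1] to track mobile users. Successive loops are placed on different lines, so their removal can wait and one worker can serve many levels.

**Theorem 5.2.** *For every integer $q\ge0$, there is an online algorithm whose paths miss at most $2q+2$ vertices and whose worst-case cost is $O(n^{(2/3)^q}+\log n)$. In particular, $O(\log\log n)$ missed vertices suffice for cost $O(\log n)$.*

**Proof.** Let $J=\lfloor\log_4N\rfloor$. For each *level* $0\le j\le J$, put $\pi_j=\min(8^j,4^J)$ and $w_j=\pi_j/4^j$.

For $j\ge1$ and $0\le i<w_j$, let the *class* $L_{j,i}$ consist of the rows and columns of $H$ whose coordinate is congruent to $(2i+1)2^{j-1}$ modulo $4^j$. These classes are pairwise disjoint. Let $L_{0,0}$ consist of all rows and columns. After $\tau$ moves, level $j$ uses the class with $i=\lfloor\tau/4^j\rfloor\bmod w_j$. This choice has period $\pi_j$.

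*Anchors.* Fix a terminal. Whenever $4^j$ divides $\tau$, reset its anchor $a_j$ to a nearest crossing of two lines of the current class of level $j$. Thus $a_0$ is the terminal's district, and $a_j$ is always within $O(4^j)$ of it. Let $a_{J+1}$ be the root.

Let $\alpha_j$ be the path from $a_{j+1}$ to $a_j$ that goes first horizontally and then vertically. The route $\rho=\sum_j\alpha_j$ uses each edge $O(1)$ times, because the classes are disjoint.

At move $\tau$, let $\beta_j$ be the path of the same shape from the old $a_j$ to the new one, and let $\beta_{J+1}=0$. With primes denoting new values, we have the identity of flows
$$\rho+\beta_0=\rho'+\sum_{j=0}^J\gamma_j,\qquad \gamma_j=\alpha_j+\beta_j-\alpha_j'-\beta_{j+1}.\tag{1}$$
Each $\gamma_j$ is a circulation, and it vanishes unless $4^j$ divides $\tau$. It consists of $O(1)$ segments in a window of side $O(4^j)$. For $j=J$, this holds because the common part along row $0$ cancels and $N<4^{J+1}$.

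*Sheets.* The circulation $\gamma_j$ lies in the grid formed by the classes used by levels $j$ and $j+1$ at times $\tau-1$ and $\tau$. For $j=J$, row $0$ takes the place of level $J+1$. Since $\pi_{j+1}$ divides $8\pi_j$ for $j<J$, this grid depends only on the pair $(j,\tau\bmod 8\pi_j)$, where $4^j$ divides $\tau$. We call the pair, with its grid, a *sheet*.

Each line of $H$ lies in $O(1)$ sheets. Indeed, a class of level $j\ge1$ occurs in at most 16 sheets of level $j$ and 40 of level $j-1$, while levels $0$ and $J$ have eight sheets each.

The bounded cells of a sheet of level $j$ have sides at most $4^j$, and a window of side $O(4^j)$ meets $O(1)$ of them. Hence $\gamma_j$ is a combination of $O(1)$ oriented cell boundaries $\partial Q$. Its coefficients are winding numbers, so they are integers of size $O(1)$.

*The flow.* Multiply (1) for each terminal $u$ by $-\sigma(u)$ and add the two identities, keeping the same notation. We maintain a flow
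$$\varphi=\rho+\sum_Q c_Q\,\partial Q+(\text{unfinished parts of jobs}).$$
Here $Q$ ranges over the cells of all sheets, $c_Q\in\{0,1\}$, and a *job* is a flow $\pm2\partial Q$ waiting to be removed. Initially $\varphi=\rho$.

At each move we add $\beta_0$ to $\varphi$, which changes at most one edge. By (1), the displayed form is restored if we add the coefficients of each $\gamma_j$ to the counters $c_Q$ of its sheet. We then reduce these counters modulo two and record the even parts as $O(1)$ new jobs of level $j$. This bookkeeping does not change $\varphi$.

*Workers.* Jobs of level $j\le(2/3)^qJ$ are subtracted from $\varphi$ at once. This takes $O(n^{(2/3)^q})$ changes per move.

For $1\le i\le q$, put $u=(2/3)^{i-1}J$. Worker $i$ serves the levels with $2u/3<j\le u$. It is needed only if $u\ge1$. All its levels satisfy $\pi_j\ge4^u$.

The jobs that it receives during any $\theta$ consecutive moves have total length at most $c(u\theta+4^u)$, where $c$ is an absolute constant. The worker takes them in order of arrival. It subtracts each job arc by arc around its cell, handling $\lceil cu\rceil$ arcs per move. Its backlog is then at most $c(u+4^u)\le2c\,4^u$. So each job is finished within $3\cdot4^u<8\pi_j$ moves, before its sheet is used again.

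Consequently each sheet has $O(1)$ unfinished jobs, and $|\varphi|$ is bounded on every edge by an absolute constant. The speeds of the workers sum to $O(J)$. Each worker has at most one partly removed job, which contributes divergence $\pm2$ at two districts.

Let $\mu$ consist of the arcs of $\varphi$ together with one copy of every arc of $H$ in each direction. The extra arcs ensure connectivity. Then $\mu$ is a wiring of defect at most $2q$, and Theorem 3.1 gives the first claim. For the second, take $q=\lceil\log_{3/2}\log_2n\rceil$. ∎

## 6. The lower bounds

The bounds in this section use fixed sequences of moves, so they hold even if the moves are known in advance.

For a path $P$, let $f_P$ send one unit along each of its edges from the white end to the black end. This is the flow behind Thurston's height function for domino tilings [9]. Define the *charge* of a vertex by $\kappa_P(v)=\chi(v)(2-\deg_Pv)$. It is $\pm1$ at terminals, $\pm2$ at missed vertices and zero elsewhere. We have
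$$\operatorname{div}f_P=2\chi-\kappa_P,\qquad \|f_P-f_{P'}\|=|P\triangle P'|.\tag{2}$$

We first show why reversed positions must be treated separately.

**Theorem 6.1.** *In an even-sized mesh, an algorithm that outputs a longest path in all positions, including the reversed ones, has worst-case cost at least $m-1$.*

**Proof.** Start with $s$ white in the first column and $t$ black in the last, and move each once vertically. The first and last paths are Hamiltonian. By (2), their flows across each of the $m-1$ vertical cuts differ by two. So the two moves cost at least $2(m-1)$ in total. ∎

For a function $g$ on the vertices, put
$$\langle f,g\rangle=\sum_{x,y}g(x,y)\,f\bigl((x,y),(x,y+1)\bigr).$$

**Lemma 6.1.** *If $f$ is a circulation and $g$ differs by at most one on adjacent vertices, then $|\langle f,g\rangle|\le\|f\|^2/16$.*

**Proof.** Decompose $f$ into simple directed cycles of total length $\|f\|$. A cycle of length $\ell$ encloses at most $\ell^2/16$ unit squares, as its bounding box shows. Each enclosed square contributes $\pm(g(x+1,y)-g(x,y))$. ∎

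**Theorem 6.2.** *If an exact algorithm has worst-case cost $K$ and amortized cost $A$, then $(K+1)(A+1)\ge2(n-1)$. In particular, $K\ge\sqrt{2n-2}-1$.*

**Proof.** Fix the white vertex $s=(2,2)$, so that no position is reversed. Let $t$ run around the boundary of $R$ for a whole number of laps, making $T$ moves. Choose its first vertex $t_0$ so that $\nu(s,t_0)=0$. Let $P_j$ and $c_j$ be the path and the cost at move $j$. Every $P_{2i}$ is Hamiltonian.

Let $\omega_i$ be the walk of $t$ in moves $2i-1$ and $2i$. By (2),
$$\delta_i=f_{P_{2i}}-f_{P_{2i-2}}-\chi(t_0)\,\omega_i$$
is a circulation of norm at most $c_{2i-1}+c_{2i}+2$.

Take $g(x,y)=x$. A lap has $2(m+n-2)$ moves and encloses $(m-1)(n-1)$ squares. Hence $|\sum_i\langle\omega_i,g\rangle|\ge T(n-1)/4$. On the other hand, $|\langle f_{P_T}-f_{P_0},g\rangle|\le m^2n$. Lemma 6.1 gives
$$\frac{T(n-1)}4-m^2n\le\frac1{16}\sum_i(c_{2i-1}+c_{2i}+2)^2\le\frac{K+1}8\sum_{j=1}^T(c_j+1).$$
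Divide by $T$ and let $T\to\infty$. For the last claim, take $A=K$. ∎

For memoryless algorithms, missed vertices do not help. Thus the use of memory in Theorem 5.2 is essential.

**Theorem 6.3.** *Every memoryless algorithm has worst-case cost $K\ge2\sqrt{n-1}-1$, whatever the lengths of its paths.*

**Proof.** Use one lap of the same motion, and let $e_j$ be the edge crossed in move $j$. The edge set $P_{j-1}\triangle P_j\triangle\{e_j\}$ has even degrees and at most $K+1$ edges. So it is the boundary, modulo two, of at most $(K+1)^2/16$ unit squares.

The first and last paths coincide, so these edge sets sum modulo two to the boundary of $R$. Every unit square must therefore occur. This gives $2(m+n-2)(K+1)^2/16\ge(m-1)(n-1)$, and so $(K+1)^2\ge4(n-1)$. ∎

Finally, we consider algorithms that have both memory and missed vertices. The idea is to move $t$ in circles at many scales at once, so that each scale occupies one missed vertex.

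**Theorem 6.4.** *If an algorithm has worst-case cost $K$ and its paths miss at most $p$ vertices, then*
$$n\le\bigl(23(p+2)^2(K+1)\bigr)^{5^{p+1}}.$$
*In particular, $K=(\log n)^{O(1)}$ requires $p=\Omega(\log\log n)$.*

**Proof.** Put $a=p+2$, which bounds the number of charged vertices. Write $B(z,r)$ for the ball of radius $r$ about $z$ in the infinite grid. We keep $s$ fixed. We construct closed walks $\Gamma_j$ of length $T_j$, and integers $X_j>K(T_j+1)$, with the following property.

$(I_j)$ *If $B(z,X_j)\subseteq R-s$ and $t$ follows a translate of $\Gamma_j$ starting at $z$, then at some moment at least $j$ vertices of $B(z,X_j)$ are missed, whatever the initial path.*

Let $\Gamma_0$ be empty and $X_0=K+1$. Given $\Gamma_j$, put
$$X=X_j,\qquad E=9a^2X,\qquad r=E^2,\qquad X_{j+1}=41r^2X.$$
In $\Gamma_{j+1}$, the terminal $t$ makes $10r$ laps of a square of side $r$ with a corner at $z$. Call the successive vertices $z_0,\dots,z_{40r^2}$. On reaching each $z_i$, it performs $\Gamma_j$ before going on. Then $T_{j+1}+1=(40r^2+1)(T_j+1)$, so $X_{j+1}>K(T_{j+1}+1)$.

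Let $P_i$ be the path on reaching $z_i$. Join two of its charged vertices if they are within distance $2X$, and call the resulting components *clusters*. A cluster has diameter less than $2aX$. It is *near* if it meets $B(z,5r)$. All vertices within distance $X$ of a near cluster lie in $B(z,6r)$, which avoids $s$. There are two cases.

*Case 1. For some $i$, a near cluster $U$ that does not contain $z_i$ has nonzero total charge.*

The sets $U_\ell=\{v:\operatorname{dist}(v,U)\le\ell\}$, for $0\le\ell<X$, have this same total charge. Their edge boundaries are pairwise disjoint. During the following copy of $\Gamma_j$, each path differs from $P_i$ in fewer than $X$ edges. It therefore agrees with $P_i$ on the boundary of some $U_\ell$. By (2), that set still contains a charged vertex.

This vertex lies outside $B(z_i,X)$, because $U$ is more than $2X$ from $z_i$. So it is not $t$, and it is not $s$ either. Thus, throughout this copy of $\Gamma_j$, some vertex of $B(z,6r)\setminus B(z_i,X)$ is missed. Together with $(I_j)$ at $z_i$, this gives $(I_{j+1})$.

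*Case 2. For every $i$, all near clusters other than that of $z_i$ have total charge zero.*

We show that this case is impossible. The cluster of $z_i$ contains exactly one terminal, so its charge $Q_i$ is odd. Choose a representative in each near cluster, taking $z_i$ in its own. Let $h_i$ send $\kappa_{P_i}(v)$ units from each vertex $v$ of a near cluster to its representative, along a shortest path. Then $\|h_i\|\le4a^2X$.

Put $\psi_i=f_{P_i}+h_i$. By (2),
$$\operatorname{div}(\psi_{i+1}-\psi_i)=Q_i\mathbf 1_{z_i}-Q_{i+1}\mathbf 1_{z_{i+1}}\quad\text{on }B(z,5r).$$
Also $\|\psi_{i+1}-\psi_i\|\le X+8a^2X<r$. So this flow vanishes on the boundary of one of the balls $B(z_i,\ell)$, $1\le\ell\le r$. It follows that $Q_i=Q_{i+1}$. Call the common value $Q$.

Let $e_i$ be the arc from $z_i$ to $z_{i+1}$. Since $|Q|\le2a$, the flow
$$\delta_i=\psi_{i+1}-\psi_i-Qe_i$$
has norm at most $E$. It has no divergence on $B(z,5r)$. Hence it decomposes into a circulation and paths with ends outside $B(z,5r)$, of total length at most $E$. These paths do not reach $B(z,4r)$.

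Let $g(v)=\max(0,r-\operatorname{dist}(v,S))$, where $S$ is the right side of the square. The support of $g$ lies in $B(z,3r)$ and has at most $6r^2$ vertices. Lemma 6.1 gives $|\langle\delta_i,g\rangle|\le E^2/16=r/16$.

The function $g$ equals $r$ on the right side of the square and zero on the left side. So each lap contributes $\pm r^2$ to $\sum_i\langle e_i,g\rangle$, always with the same sign. As $Q\ne0$,
$$|\langle\psi_{40r^2}-\psi_0,g\rangle|\ge10r^3-40r^2\cdot\frac r{16}=7.5\,r^3.$$
But the flows of two paths differ by at most one on each edge. So the left side is at most $6r^3+8a^2Xr\le7r^3$. This contradiction completes the induction.

The numbers $Y_j=23a^2X_j$ satisfy $Y_{j+1}\le Y_j^5$, since $41\cdot9^4<23^4$. If $n>2X_{p+1}$, a ball of radius $X_{p+1}$ fits in $R$ and avoids $s=(1,1)$. Then $(I_{p+1})$ forces $p+1$ missed vertices, which is not allowed. Hence $n\le2X_{p+1}\le Y_0^{5^{p+1}}$, as claimed. ∎

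## 7. Conclusion and future work

For $m\ge n\ge4$, exact algorithms need $\Theta(\sqrt n)$ edge changes per move, and this cost is attained in constant parallel time without memory or communication. Memory lowers the amortized cost but not the order of the worst-case cost. With memory, giving up $O(\log\log n)$ of the $mn$ vertices reduces the worst-case cost to $O(\log n)$, and no smaller order of loss gives polylogarithmic cost.

The constants in Section 3 are large, and the best constant in front of $\sqrt n$ remains open. So does the exact exponent for a fixed number of missed vertices. It would also be interesting to know whether constant worst-case cost is possible with polylogarithmically many missed vertices, and what happens in meshes of higher dimension.

## References

[1] B. Awerbuch and D. Peleg, Online tracking of mobile users, J. ACM, 42(5):1021–1058, 1995.

[2] S. D. Chen, H. Shen and R. Topor, An efficient algorithm for constructing Hamiltonian paths in meshes, Parallel Computing, 28(9):1293–1305, 2002.

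[3] A. Itai, C. H. Papadimitriou and J. L. Szwarcfiter, Hamilton paths in grid graphs, SIAM J. Comput., 11(4):676–686, 1982.

[4] A. Kazazi, Reconfiguration of Hamiltonian cycles and paths in rectangular grid graphs, Ph.D. thesis, York University, 2025; arXiv:2601.06749.

[5] F. Keshavarz-Kohjerdi and A. Bagheri, An efficient parallel algorithm for the longest path problem in meshes, arXiv:1201.4459, 2012.

[6] F. Keshavarz-Kohjerdi, A. Bagheri and A. Asgharian-Sardroud, A linear-time algorithm for the longest path problem in rectangular grid graphs, Discrete Applied Math., 160(3):210–217, 2012.

[7] S. Kumabe and Y. Yoshida, Lipschitz continuous algorithms for graph problems, arXiv:2211.04674, 2022.

[8] R. I. Nishat, V. Srinivasan and S. Whitesides, 1-complex $s,t$ Hamiltonian paths: structure and reconfiguration in rectangular grids, J. Graph Algorithms Appl., 27(4):281–327, 2023.

[9] W. P. Thurston, Conway's tiling groups, Amer. Math. Monthly, 97(8):757–773, 1990.

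[10] N. Varma and Y. Yoshida, Average sensitivity of graph algorithms, arXiv:1904.03248, 2019.
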